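# Exact Asymptotic Loss in the Nonparametric Lob-Pass Problem — With and Without the Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the lob-pass problem a player learns to choose between two actions whose success probabilities are unknown functions of how often each has been used. Loss is measured against the best stationary strategy. For smooth monotone concave functions satisfying a matching condition, Hiraoka and Amari bounded the cumulative loss by $O(t^\epsilon)$, and the best order reported since is $O(\log t)$. We determine the leading constant and remove the matching condition, using a single strategy that needs neither the horizon nor any constant of the environment. Under matching, its loss is at most $(\kappa+o(1))\log t$ for an explicit $\kappa$, which can be negative. No strategy has a smaller constant outside a null set of optimal lob rates. Without matching, the same strategy has loss $-(\mu/2+o(1))\,t/(\log t)^2$ for an explicit $\mu>0$. No strategy maintains a better constant at all large times, even if it knows the environment.

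*Index Terms*—bandit problem, lob-pass problem, adaptive stochastic approximation, asymptotic efficiency, nonparametric estimation.

## I Introduction

An action in an unknown environment earns a reward and yields information. When the environment reacts to the player, the action also changes the rewards available later. The lob-pass problem of Abe and Takeuchi [1] is a minimal model with all three effects. A tennis player repeatedly chooses a lob or a pass. These succeed with unknown probabilities $f_L(s)$ and $f_P(s)$, where $s$ is the proportion of lobs so far. The usual *matching condition* says that the two curves cross at the best stationary lob rate.

For linear matching curves, Kilian, Lang and Pearlmutter [2] obtained cumulative loss $O(\log t)$. Takeuchi, Abe and Amari [3] gave further bounds, including a lower bound of order $\log t$. Hiraoka and Amari [4] introduced the nonparametric problem. Their main theorem gives loss $O(t^\epsilon)$ for each $\epsilon>0$ under matching, by a strategy tuned with a lower bound on a slope, and they leave the case without matching open. Their journal paper [5] reports the orders $\log t$, $(\log t)^2$ and $t^{1-\sigma}$, according to the dynamics of the opponent. We have not consulted the full text of [5], and we regard the order $\log t$ under matching as known.

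In a related model with known payoffs, Ashkenazi-Golan, Karos and Lehrer [6] showed that stationary play is optimal for the lower limit of the average payoff, though in general not for the upper limit. Their results concern the term of order $t$.

This paper finds the optimal leading term of the loss in the model of [4], whether or not matching holds. It is $\kappa\log t$ in the first case and $-(\mu/2)\,t/\log^2t$ in the second, and one strategy attains both. Thus without matching a learner can lead the best stationary strategy at *every* large time. It does so by approaching the stationary optimum slowly from the correct side. The lead is large enough to absorb occasional mistakes in deciding whether matching holds, so that decision needs too little exploration to affect $\kappa$.

Several ingredients are classical. We use the Robbins–Monro recursion [7], with slopes estimated from paired design points as in Kiefer and Wolfowitz [8] and Venter [9]. Lai and Robbins [10] obtained the efficient logarithmic cost of root finding when design points can be chosen freely; see [11] for recent work. Here the design point is a running average of the actions, and moving it enters the loss. Our lower bound under matching adapts the idea of Rissanen's theorem [12] and its application to superefficiency by Barron and Hengartner [13]. The lower bound without matching uses the weight familiar from the sharp form of Hardy's inequality.

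All results are asymptotic for a fixed environment. We make no claim of uniformity over environments or of good performance in short games.

## II Statement of the problem

At trial $t=1,2,\dots$ the player selects a lob ($x_t=1$) or a pass ($x_t=0$). The state starts at a fixed $s_1\in[0,1]$ and obeys

$$s_{t+1}=s_t+\frac{x_t-s_t}{t}=\frac1t\sum_{i=1}^t x_i .\tag{1}$$

Write $f_1=f_L$ and $f_0=f_P$. Given the past and $x_t$, the player wins the trial with probability $f_{x_t}(s_t)$. A strategy chooses $x_t$ from the past actions and outcomes, possibly at random, and is not given a horizon.

We use the first two conditions of [4] throughout.

**Condition 1** *The functions $f_L,f_P:[0,1]\to[0,1]$ are of class $C^2$, with $f_L'<0<f_P'$, $f_L(0)>f_P(0)$ and $f_L(1)<f_P(1)$.*

**Condition 2** *Both functions are concave.*

Put $w(r,s)=rf_L(s)+(1-r)f_P(s)$ and $w^*(s)=w(s,s)$, and define

$$F(s)=f_P(s)-f_L(s),\qquad D(s)=sf_L'(s)+(1-s)f_P'(s).$$

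Then $(w^*)'=D-F$, and the conditions give

$$F'>0,\qquad D'\le -F',\qquad F(0)<0<F(1),\qquad D(0)>0>D(1).\tag{2}$$

Hence $(w^*)''<0$, the function $w^*$ has a unique maximizer $s^*\in(0,1)$, and $F$ has a unique zero $\theta\in(0,1)$. The cumulative loss is

$$L_T=E\Lambda_T,\qquad \Lambda_T=\sum_{t=1}^T\{w^*(s^*)-w(x_t,s_t)\}.$$

We call the environment *matching* if $s^*=\theta$, or equivalently $D(\theta)=0$. This is Condition 3 of [4], and we do not assume it.

For a matching environment, put $\alpha=f_L(\theta)\in(0,1)$, $\beta=F'(\theta)$, $h=-D'(\theta)$, and

$$b=\beta\theta(1-\theta),\qquad I=\frac{\beta^2\theta(1-\theta)}{\alpha(1-\alpha)},\qquad \kappa=\frac{h}{2I}-\frac b2 .\tag{3}$$

For a nonmatching environment, put

$$\mu=\frac{F(s^*)^2}{|(w^*)''(s^*)|}>0 .\tag{4}$$

The next two theorems limit what any strategy can do. They are proved in Appendix B.

**Theorem 1** *Fix a strategy and $\alpha\in(0,1)$. There is a Lebesgue null set $\Theta_\alpha$ such that every matching environment with $f_L(s^*)=\alpha$ and $s^*\notin\Theta_\alpha$ satisfies*

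$$\liminf_{t\to\infty}\frac{L_t}{\log t}\ge\kappa .$$

*More precisely, let $0<\varrho<1$, and consider the matching environments with $f_L(s^*)=\alpha$ and*

$$\liminf_{t\to\infty}\frac{L_t}{\log t}<\varrho\,\frac h{2I}-\frac b2 .\tag{5}$$

*Their values of $s^*$ form a set of Hausdorff dimension at most $\varrho$.*

One exceptional set serves for all shapes of the curves. Some exceptions are unavoidable, because a strategy may guess $s^*$ correctly.

**Theorem 2** *In every nonmatching environment, every strategy, including one designed for that environment, satisfies*

$$\limsup_{t\to\infty}\frac{\log^2t}{t}\,L_t\ge-\frac\mu2 .$$

## III Optimal strategy

Our main theorem says that the two bounds are attained together.

**Theorem 3** *There is a deterministic strategy, independent of the environment, with the following properties under Conditions 1 and 2.*

*(a) In every matching environment,*

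$$\limsup_{t\to\infty}\frac{L_t}{\log t}\le\kappa .$$

*(b) In every nonmatching environment,*

$$\lim_{t\to\infty}\frac{\log^2t}{t}\,L_t=-\frac\mu2 .$$

The constant $\kappa$ can be negative. For example, let $f_P(s)=s+\frac18-\max(s-\frac12,0)^3$ and $f_L(s)=f_P(1-s)$. This environment is matching, with $\theta=\frac12$, $\alpha=\frac58$, $\beta=h=2$ and $\kappa=-\frac1{64}$.

Part (a) also shows that Theorem 2 of [4], which asserts $L_t/\log t\to\infty$ for every strategy, does not hold. The degeneracy of information computed there concerns states other than $s^*$, whereas the player can drive the state to $s^*$.

The idea of the strategy is to hold the state on either side of a center $r_n$ and to estimate $F$, $F'$ and $D$ there. Normally the center moves toward the zero of $F$. Under matching, $D(D+\lambda F)\le0$ everywhere once $\lambda$ is large, so a positive estimate of this quantity is evidence against matching. On such evidence the center moves toward the zero of $(1-\delta)F-D$ instead, with $\delta$ close to $1/\log t$.

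For the formal description, put

$$t_n=\lceil e^{\sqrt n}\rceil,\qquad m_n=t_{n+1}-t_n,\qquad \epsilon_n=\frac{m_n}{t_n}\sim\frac1{2\sqrt n},$$

$$\lambda_n=\log n,\qquad \delta_n=\frac1{\sqrt n},\qquad \tau_n=\frac n{\sqrt{t_n}} .$$

To *steer to* $p$ means to lob exactly when $s_t<p$. Let $n_0$ be the large absolute constant of Lemma 4 in Appendix A, which ensures that the following steps are well defined.

**The initial trials:** Steer to $1/2$ at all trials $t<t_{n_0}$, and set $r_{n_0}=1/2$.

**The $n$-th session ($n\ge n_0$):** This consists of the trials $t_n\le t<t_{n+1}$. From the estimates of earlier sessions, defined below, compute

$$\bar B_n=\frac1n\sum_{j=n_0}^{n-1}\hat B_j,\qquad \bar D_n=\frac1n\sum_{j=n_0}^{n-1}\hat D_j,\qquad a_n=\frac1{\max(\bar B_n,1/\lambda_n)} .$$

Note that $0<a_n\le\lambda_n$. The session is *wide* if $|\bar D_n|>1/\lambda_n$ and *narrow* otherwise. Set

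$$d_n=\begin{cases}n^3/\sqrt{t_n}&\text{in a wide session},\\ 1/\sqrt{\lambda_nt_n}&\text{in a narrow session}.\end{cases}$$

Steer to $r_n-d_n$ for the first $\lfloor m_n/2\rfloor$ trials and to $r_n+d_n$ for the rest. In each half, ignore the first $\lceil m_n/\lambda_n\rceil$ trials and record the others. Let $\hat f_x^-$ and $\hat f_x^+$ be the winning rates of action $x$ among the recorded trials of the two halves. Put $\hat q_x=(\hat f_x^+-\hat f_x^-)/(2d_n)$ and

$$\hat F_n=\tfrac12(\hat f_0^++\hat f_0^--\hat f_1^+-\hat f_1^-),\qquad \hat B_n=\hat q_0-\hat q_1,\qquad \hat D_n=r_n\hat q_1+(1-r_n)\hat q_0 .$$

**The next center:** Define $u_n$ by the first of these rules that applies.

1. If the session is wide and $\hat D_n(\hat D_n+\lambda_n\hat F_n)>1/\lambda_n$, let $u_n=\lambda_n\{(1-\delta_n)\hat F_n-\hat D_n\}$.
2. If $|\hat F_n|>2\tau_n$, let $u_n=\lambda_n\hat F_n$.
3. Otherwise let $u_n=a_n\hat F_n$.

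Then set

$$r_{n+1}=\Pi_{n+1}\big(r_n-\epsilon_n[u_n]_n\big),\tag{6}$$

where $[\,\cdot\,]_n$ is truncation to $[-\lambda_n^{-3},\lambda_n^{-3}]$ and $\Pi_n$ is projection onto $[1/\lambda_n,1-1/\lambda_n]$.

Rule 3 is the statistically efficient step. Rule 2 keeps the center close to $\theta$ even when the slope estimate is poor.

## IV Analysis of the strategy

Constants $c,C>0$, implied constants and the meaning of "large" may depend on the environment, but never on the outcomes.

We first express the loss through the states alone. Let

$$g(s)=w^*(s^*)-w^*(s),\qquad \Phi(s)=\int_{s^*}^sF(v)\,dv .$$

**Lemma 1** *Uniformly over all $T$ and all action sequences,*

$$\Lambda_T=\sum_{t=1}^T\{g(s_t)-\Phi(s_t)\}+T\Phi(s_{T+1})-\sum_{t=1}^T\frac{s_t(1-s_t)F'(s_t)}{2t}+O(1).\tag{7}$$

**Proof:** Let $\psi$ be a Lipschitz function with primitive $\Psi$. By (1) and summation by parts,

$$\sum_{t=1}^T\psi(s_t)(x_t-s_t)=T\Psi(s_{T+1})-\sum_{t=1}^T\Psi(s_t)-\sum_{t=1}^Te_t,\tag{8}$$

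where

$$e_t=t\{\Psi(s_{t+1})-\Psi(s_t)-\psi(s_t)(s_{t+1}-s_t)\},\qquad |e_t|\le\frac{\operatorname{Lip}(\psi)}{2t}.$$

We have $w^*(s^*)-w(x,s)=g(s)+(x-s)F(s)$. Apply (8) with $\psi=F$ and $\Psi=\Phi$. In this case $e_t=F'(s_t)(x_t-s_t)^2/(2t)+O(t^{-2})$. For $x\in\{0,1\}$,

$$(x-s)^2=s(1-s)+(1-2s)(x-s).\tag{9}$$

The first term gives the last sum in (7). The second contributes $\sum_t\varphi(s_t)(s_{t+1}-s_t)$, where $\varphi(s)=(1-2s)F'(s)/2$ is $C^1$. Each summand is an increment of a primitive of $\varphi$ up to $O(t^{-2})$, so this sum is $O(1)$. □

Consider a matching environment. Put $J=g-\Phi$ and $Q_T=\sum_{t\le T}(s_t-\theta)^2$. Since $J'=-D$, (2) gives

$$J(s)\ge c(s-\theta)^2,\qquad \Phi(s)\ge c(s-\theta)^2,\qquad J(s)\sim\tfrac h2(s-\theta)^2\quad(s\to\theta).\tag{10}$$

By the Cauchy–Schwarz inequality, $\sum_{t\le T}|s_t-\theta|/t=O(\sqrt{Q_T})$. Thus for every strategy

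$$L_T=E\sum_{t=1}^TJ(s_t)+T\,E\Phi(s_{T+1})-\frac b2\log T+O\big(1+\sqrt{EQ_T}\big).\tag{11}$$

This explains the two parts of $\kappa$. By (10) and (11), every strategy has $L_T\ge-\frac b2\log T-O(1)$. Steering to $\theta$ from the start keeps $|s_t-\theta|\le1/(t-1)$ and attains this bound. The remaining term $\frac h{2I}\log T$ is therefore the regret against a player who knows both the environment and $T$.

**Lemma 2** *In a matching environment the proposed strategy satisfies*

$$\limsup_{t\to\infty}t\,E(s_t-\theta)^2\le\frac1I,\qquad E|s_t-\theta|^3=o(1/t).$$

Next consider a nonmatching environment. For $0\le\delta\le1$ let

$$G_\delta=(1-\delta)F-D=(g-\delta\Phi)' .$$

By (2), $G_\delta'$ lies between two positive constants independent of $\delta$, and $G_\delta$ has a unique zero $\sigma(\delta)\in(0,1)$. The implicit function theorem shows that $\sigma$ is $C^1$, with $\sigma(0)=s^*$ and $\sigma'(0)=F(s^*)/|(w^*)''(s^*)|$. Hence, as $\delta\to0$,

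$$g(\sigma(\delta))=\Big(\frac\mu2+o(1)\Big)\delta^2,\qquad \frac d{d\delta}\Phi(\sigma(\delta))=\mu+o(1).\tag{12}$$

**Lemma 3** *In a nonmatching environment there is a constant $C$ such that, with probability $1-o(1/\log^2T)$, the proposed strategy satisfies*

$$\Big|s_t-\sigma\Big(\frac1{\log t}\Big)\Big|\le\frac C{\log^2t\,\log\log t}\qquad\text{for all }t\ge\sqrt T .$$

Lemmas 2 and 3 are proved in Appendix A.

**Proof of Theorem 3:** (a) For every $\eta>0$, (10) gives

$$J(s)\le(h/2+\eta)(s-\theta)^2+C_\eta|s-\theta|^3 .$$

Lemma 2 therefore yields $\limsup_t tEJ(s_t)\le h/(2I)$. It also yields $TE\Phi(s_{T+1})=O(1)$ and $EQ_T=O(\log T)$. Substitution in (11) proves (a).

(b) By (7),

$$\Lambda_T=\sum_{\sqrt T\le t\le T}\{g(s_t)-\Phi(s_t)+\Phi(s_{T+1})\}+O(\sqrt T).$$

On the event of Lemma 3, (12) shows that the summand equals

$$\frac{\mu+o(1)}{2\log^2t}-(\mu+o(1))\Big(\frac1{\log t}-\frac1{\log T}\Big),$$

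uniformly in this range of $t$. Comparison with integrals gives

$$\sum_{\sqrt T\le t\le T}\frac1{\log^2t}\sim\frac T{\log^2T},\qquad \sum_{\sqrt T\le t\le T}\Big(\frac1{\log t}-\frac1{\log T}\Big)\sim\frac T{\log^2T}.$$

So $\Lambda_T=(-\mu/2+o(1))T/\log^2T$ uniformly on that event. Since $|\Lambda_T|\le T$, its complement contributes $o(T/\log^2T)$ to the expectation. □

## V Conclusion

The optimal asymptotic loss in the nonparametric lob-pass problem has two forms. Under matching it is $\kappa\log t$, the cost of locating the crossing point minus a gain from interleaving the two actions. Without matching it is $-(\mu/2)t/\log^2t$, and ignorance of the environment costs nothing to this order. The player need not be told which case holds.

Natural further questions are bounds that are useful in short games, exact constants for the other opponent dynamics of [5], and the extension to more than two actions.

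## Appendices

### A

This appendix proves Lemmas 2 and 3, after three preparatory lemmas.

**Lemma 4** *If the absolute constant $n_0$ is large enough, the following hold for all outcomes. In a half of session $n\ge n_0$ with target $p$, every recorded trial has $|s_t-p|\le1/(t-1)$. The number of recorded lobs is within $2$ of $p$ times the number of recorded trials, and each action is recorded at least $m_n/(8\lambda_n)$ times. For every trial $t$ of a session $n>n_0$,*

$$|s_t-r_n|\le|r_n-r_{n-1}|+4(d_n+d_{n-1}).\tag{13}$$

**Proof:** While steering to $p$, the quantity $N_t=(t-1)(s_t-p)$ obeys $N_{t+1}=N_t+x_t-p$. If $|N_t|>1$, its absolute value drops by at least $\min(p,1-p)$. If $|N_t|\le1$, then $|N_{t+1}|\le1$. The initial trials start with $N_1=0$.

The widths $d_n$ decay faster than every power of $n$. So for large $n_0$, the targets of session $n$ are at distance at least $1/(2\lambda_n)$ from $0$ and $1$. The projection intervals are increasing, so by (6) consecutive targets differ by $O(\epsilon_n\lambda_n^{-3})$. Here all implied constants are absolute.

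Assume inductively that the preceding period ended with $|N_t|\le1$. The current half then begins with $|N_t|=O(m_n\lambda_n^{-3})$. It reaches $|N_t|\le1$ within $O(m_n\lambda_n^{-2})$ trials, which is before recording begins.

The lob count follows by summing $x_t-p=N_{t+1}-N_t$. The lower bound on the counts follows because each half has $(1/2+O(1/\lambda_n))m_n$ recorded trials. Finally, during a half, $|s_t-p|$ never exceeds the larger of its initial value and $1/(t_n-1)$. Since $1/(t_n-1)\le d_n$, this gives (13). □

Call a sequence *negligible* if it is $O(n^{-p})$ for every $p$. Let $\mathcal F_n$ denote the history before session $n$. Define two events.

- $\mathcal G_n$: we have $|\hat F_n-F(r_n)|\le\tau_n$ and, if session $n$ is wide, also $|\hat D_n-D(r_n)|\le n^{-2}$.
- $\mathcal H_n$: the averages $\bar B_n$ and $\bar D_n$ are within $1/(2\lambda_n)$ of $\frac1n\sum_{j=n_0}^{n-1}F'(r_j)$ and $\frac1n\sum_{j=n_0}^{n-1}D(r_j)$, respectively.

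**Lemma 5** *For large $n$, $P(\mathcal G_n^c)\le e^{-n}$. The sequence $P(\mathcal H_n^c)$ is negligible.*

**Proof:** Given $\mathcal F_n$, the actions and states of session $n$ are determined and its outcomes are independent. By Lemma 4,

$$E[\hat f_x^\pm\mid\mathcal F_n]=f_x(r_n\pm d_n)+O(1/t_n).$$

The conditional bias of $\hat F_n$ for $F(r_n)$ is thus $O(d_n^2+1/t_n)$. The biases of $\hat B_n$ and $\hat D_n$ for $F'(r_n)$ and $D(r_n)$ are $O(d_n+1/(t_nd_n))=O(n^3/\sqrt{t_n})$.

Hoeffding's lemma says that $Ee^{v(Z-EZ)}\le e^{v^2/8}$ for $Z\in[0,1]$ and real $v$. Hence the centered estimators are conditionally sub-Gaussian. The variance proxy is $O(\lambda_n/m_n)$ for $\hat F_n$, and $O(\lambda_n/(m_nd_n^2))$ for $\hat B_n$ and $\hat D_n$. Since $m_n\ge ct_n/\sqrt n$, Chernoff's bound gives, for large $n$,

$$P(\mathcal G_n^c)\le4\exp(-cn^{3/2}/\lambda_n).$$

For $\mathcal H_n$, the biases have a bounded sum. The centered terms are martingale differences with variance proxies $O(\lambda_j^2\sqrt j)$ in either kind of session. Their sum divided by $n$ has variance proxy $O(\lambda_n^2/\sqrt n)$. Therefore $P(\mathcal H_n^c)\le4\exp(-c\sqrt n/\lambda_n^4)$ for large $n$. □

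The next lemma is deterministic.

**Lemma 6** *Let $(\omega_j)$ be either $(\tau_j)$ or $(1/(j\lambda_j))$, and fix $0<c<C$. There are $K$ and $k_0$ with the following property. Let $k\ge k_0$, and let $r_j\in[0,1]$ and real $u_j$ obey (6) for $j\ge k$. Suppose that, for every $j\ge k$, a function $\Gamma_j$ on $[0,1]$ has $c\le\Gamma_j'\le C$ and a zero $\sigma_j\in[c,1-c]$, and that*

$$|u_j-\lambda_j\Gamma_j(r_j)|\le C\lambda_j\omega_j,\qquad |\sigma_{j+1}-\sigma_j|\le C\epsilon_j\lambda_j\omega_j .$$

*Then $|r_j-\sigma_j|\le K\omega_j$ for all $j\ge2k$.*

**Proof:** Both sequences satisfy $\lambda_j^4\omega_j\to0$ and, for large $j$, $\omega_{j+1}\ge(1-\epsilon_j)\omega_j$ and $\omega_{2j}\ge e^{-\sqrt j}$.

Put $y_j=|r_j-\sigma_j|$ and $K=4C/c$. For large $j$ the projection fixes $\sigma_j$. Also $C\epsilon_j\lambda_j\le1$, so a step with $u_j=\lambda_j\Gamma_j(r_j)$ would not pass $\sigma_j$. Truncation and projection are 1-Lipschitz, and hence

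$$y_{j+1}\le y_j-\epsilon_j\min(c\lambda_jy_j,\lambda_j^{-3})+2C\epsilon_j\lambda_j\omega_j .\tag{14}$$

If $y_j\le K\omega_j$, the minimum is its first entry, and

$$y_{j+1}\le K\omega_j(1-c\epsilon_j\lambda_j/2)\le K\omega_{j+1}.$$

It remains to exclude that $y_j>K\omega_j$ for all $k\le j\le2k$. In that case (14) gives, throughout this range,

$$y_{j+1}\le y_j-\tfrac12\epsilon_j\min(c\lambda_jy_j,\lambda_j^{-3}).$$

Since $y_k\le1$, the indices at which the minimum is $\lambda_j^{-3}$ have $\sum\epsilon_j\le2\lambda_{2k}^3$. But $\sum_{j=k}^{2k-1}\epsilon_j\sim(\sqrt2-1)\sqrt k$, so the other indices have $\sum\epsilon_j\ge\sqrt k/3$. Thus $y_{2k}\le\exp(-c\lambda_k\sqrt k/6)<K\omega_{2k}$ for large $k$, a contradiction. □

**Proof of Lemma 2:** Put $X_n=r_n-\theta$.

*Step 1: a rough bound.* Under matching, $DF\le0$ and $|D|\le C|F|$ on $[0,1]$. So $D(D+\lambda_jF)\le0$ for large $j$. On $\mathcal G_j$, the statistic of Rule 1 in a wide session is then at most $O(\lambda_jj^{-2})$, and Rule 1 is not used. Under either of the other rules,

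$$|u_j-\lambda_jF(r_j)|\le3\lambda_j\tau_j .$$

Apply Lemma 6 on $\bigcap_{j\ge\lfloor n/2\rfloor}\mathcal G_j$, with $\Gamma_j=F$ and $\omega_j=\tau_j$. By Lemma 5,

$$P(|X_n|>K\tau_n)=O(e^{-n/2}).\tag{15}$$

Consequently, for any events $\mathcal N_n$ of negligible probability,

$$E[X_n^2+X_{n+1}^2;\ \mathcal N_n]\le C\tau_n^2P(\mathcal N_n)+O(e^{-n/2})=o(\epsilon_n/t_n).\tag{16}$$

*Step 2: the slope and the width.* By (15), outside an event of negligible probability we have $|X_j|\le K\tau_j$ for all $j\ge\sqrt n$. The two sums in the definition of $\mathcal H_n$, divided by $n$, are then $\beta+O(n^{-1/2})$ and $O(n^{-1/2})$. By Lemma 5, the event

$$\mathcal A_n=\{|X_n|\le K\tau_n,\ \ |\bar B_n-\beta|\le1/\lambda_n,\ \ \text{session $n$ is narrow}\}\in\mathcal F_n$$

has a complement of negligible probability.

*Step 3: the mean square of the center.* On $\mathcal A_n\cap\mathcal G_n$ we have $|u_n|=O(\lambda_n\tau_n)$, so there is no truncation for large $n$. We claim that on this event

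$$|X_{n+1}|\le|X_n-\epsilon_nu_n|\le|X_n-\epsilon_na_n\hat F_n| .\tag{17}$$

The first inequality holds because the projection fixes $\theta$. The second is an equality under Rule 3. Under Rule 2, $F(r_n)$ has the sign of $\hat F_n$ and at least half its size. Then $\hat F_n=\xi X_n$ with $0<\xi\le C$, and

$$0\le1-\epsilon_n\lambda_n\xi\le1-\epsilon_na_n\xi .$$

This proves (17).

Uniformly on $\mathcal A_n$, we have $a_n=(1+o(1))/\beta$. By Lemma 4, each half records $(\theta+o(1))m_n/2$ lobs and $(1-\theta+o(1))m_n/2$ passes, each with success probability $\alpha+o(1)$. Therefore, uniformly on $\mathcal A_n$,

$$E[\hat F_n\mid\mathcal F_n]=\beta X_n+O(\tau_n^2),\qquad \operatorname{Var}[\hat F_n\mid\mathcal F_n]=(1+o(1))\frac{\beta^2}{Im_n}.\tag{18}$$

Square (17), and integrate its right side over the larger event $\mathcal A_n$. Use (16) for the complement of $\mathcal A_n\cap\mathcal G_n$. Since $\tau_n^3=o(1/t_n)$ and $\epsilon_n^2/m_n=\epsilon_n/t_n$, we obtain

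$$EX_{n+1}^2\le\{1-(2+o(1))\epsilon_n\}EX_n^2+(1+o(1))\frac{\epsilon_n}{It_n}.$$

Put $U_n=t_nEX_n^2$ and recall that $t_{n+1}=(1+\epsilon_n)t_n$. For each $\eta\in(0,1)$ and all large $n$,

$$U_{n+1}\le\{1-(1-\eta)\epsilon_n\}U_n+(1+\eta)\epsilon_n/I .$$

As $\sum\epsilon_n=\infty$, iteration gives $\limsup U_n\le(1+\eta)/((1-\eta)I)$. Hence $\limsup U_n\le1/I$.

*Step 4: from centers to states.* On $\mathcal A_n\cap\mathcal G_n$ we have $|r_{n+1}-r_n|\le\epsilon_n\lambda_n|\hat F_n|$. By (16), (18) and Step 3,

$$E(r_{n+1}-r_n)^2=O(\epsilon_n^2\lambda_n^2/m_n)+o(1/t_n)=o(1/t_n).$$

By Step 2,

$$Ed_n^2\le\frac1{\lambda_nt_n}+\frac{n^6P(\mathcal A_n^c)}{t_n}=o(1/t_n).$$

Since $t_{n+1}/t_n\to1$, the first assertion follows from (13) and Minkowski's inequality. For $t$ in session $n$, (13) and (15) give

$$E|s_t-\theta|^3=O(n^9t_n^{-3/2}+e^{-n/2})=o(1/t).\qquad\square$$

**Proof of Lemma 3:** Suppose $\theta<s^*$. The other case follows by replacing $r$ with $1-r$ and reversing the signs of $F$, $D$, their estimates and $u$. This preserves the update rules and the error bounds.

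Now $D(s^*)=F(s^*)>0$ and $D$ is decreasing. Choose $\gamma,c_0>0$ such that $s^*+2\gamma<1$ and $D\ge c_0$ on $[0,s^*+2\gamma]$. Let $k$ be large, and work on

$$\mathcal E_k=\bigcap_{j\ge k}(\mathcal G_j\cap\mathcal H_j).$$

By Lemma 5, $P(\mathcal E_k^c)$ is negligible in $k$.

*Step 1: the center enters $[0,s^*+2\gamma]$.* If $j\ge k$ and $r_j\ge s^*+\gamma$, then both $F(r_j)$ and $G_{\delta_j}(r_j)$ exceed a positive constant. Rule 1 or Rule 2 is used, and in either case

$$r_{j+1}=r_j-\epsilon_j\lambda_j^{-3}.$$

Every step is shorter than $\gamma$, and $\sum_{j=k}^{2k-1}\epsilon_j\lambda_j^{-3}>1$. Hence $r_j\le s^*+2\gamma$ for all $j\ge2k$.

*Step 2: the sessions become wide.* For $j\ge2k$, Step 1 and $\mathcal H_j$ give

$$\bar D_j\ge c_0-Ck/j-1/(2\lambda_j).$$

So there is an integer $M\ge2$, independent of $k$, such that every session $j\ge Mk$ is wide. For these sessions, $\mathcal G_j$ gives $\hat D_j\ge c_0/2$.

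*Step 3: the center moves as under Rule 1.* Suppose Rule 1 is not used at some $j\ge Mk$. Then $\hat D_j+\lambda_j\hat F_j\le2/(c_0\lambda_j)$, so $\lambda_j\hat F_j\le-c_0/4$. Rule 2 is therefore used, and $[u_j]_j=-\lambda_j^{-3}$. The formula of Rule 1 would give a value at most $-\lambda_jc_0/2$, which has the same truncation.

Thus (6) holds for all $j\ge Mk$ with $u_j$ replaced by the formula of Rule 1. With this replacement,

$$|u_j-\lambda_jG_{\delta_j}(r_j)|\le2\lambda_jj^{-2}.$$

*Step 4: tracking.* We have $|\sigma(\delta_{j+1})-\sigma(\delta_j)|=O(j^{-3/2})=O(\epsilon_j/j)$. Lemma 6, with $\Gamma_j=G_{\delta_j}$ and $\omega_j=1/(j\lambda_j)$, gives

$$|r_j-\sigma(\delta_j)|\le\frac K{j\lambda_j}\qquad(j\ge2Mk).$$

For $t$ in session $j$, we have $1/\log t=\delta_j+O(j^{-3/2})$. By (13), the asserted bound on $s_t$ holds for all $t\ge t_{2Mk+1}$.

Finally take $k=\lfloor\log^2T/(10M)\rfloor$. Then $t_{2Mk+1}\le\sqrt T$ for large $T$, and $P(\mathcal E_k^c)=o(1/\log^2T)$. □

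### B

This appendix proves the two lower bounds. Write $\operatorname{kl}(p,q)$ for the relative entropy between Bernoulli laws, and let $H_T=\sum_{t\le T}1/t$.

**Proof of Theorem 1:** It suffices to prove the dimension bound. The union of the resulting sets over rational $\varrho\in(0,1)$ is then the required null set.

Let $\mathcal R$ be the countable family of pairs $\tilde f=(\tilde f_0,\tilde f_1)$ of step functions on $[0,1]$ with finitely many rational break points and values in $(\mathbb Q\cap(0,1))\cup\{\alpha\}$. The fixed strategy can be run with $\tilde f$ as the success probabilities. Call the resulting law $P_{\tilde f}$. Put $Y_k=2^{-k}\sum_{t\le2^k}s_t$ and

$$\Theta_k(\tilde f)=\big\{v\in[0,1]:\ P_{\tilde f}(|Y_k-v|\le k2^{-k/2})\ge2^{-k\varrho/2}\big\}.$$

Points more than $2k2^{-k/2}$ apart correspond to disjoint events. Taking a maximal separated subset shows that $\Theta_k(\tilde f)$ is covered by at most $2^{k\varrho/2}$ intervals of length $4k2^{-k/2}$. For every $\varrho'>\varrho$,

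$$\sum_k2^{k\varrho/2}(4k2^{-k/2})^{\varrho'}<\infty .$$

Hence $\bigcup_{\tilde f\in\mathcal R}\limsup_k\Theta_k(\tilde f)$ has Hausdorff dimension at most $\varrho$. We show that it contains $\theta$ whenever the environment satisfies (5).

*Step 1: consequences of a small loss.* There are $\varrho_1\in(0,\varrho)$ and an infinite set $\mathcal T$ of times with

$$L_T+\frac b2\log T\le\varrho_1\frac h{2I}\log T .$$

By (10) and (11), $cEQ_T\le C\log T+C\sqrt{EQ_T}$ for large $T\in\mathcal T$. Solving this inequality and using (11) again, we obtain along $\mathcal T$

$$EQ_T+T\,E(s_{T+1}-\theta)^2=O(\log T),\qquad E\sum_{t\le T}J(s_t)\le(\varrho_1+o(1))\frac h{2I}\log T .\tag{19}$$

*Step 2: a reference environment.* Fix $\eta>0$ with $(1+\eta)^2\varrho_1<\varrho$. For $\zeta>0$ let $\chi(s)=\min\{(s-\theta)^2,\zeta^2\}$. By (10), if $\zeta$ is small enough, then

$$\chi\le(1+\eta)\,2J/h\quad\text{on }[0,1].\tag{20}$$

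For each such $\zeta$ there is $\tilde f\in\mathcal R$ with

$$\operatorname{kl}(f_x(s),\tilde f_x(s))\le(1+\eta)\frac{\beta^2(x-\theta)^2}{2\alpha(1-\alpha)}\,\chi(s)\qquad(x=0,1;\ 0\le s\le1).\tag{21}$$

To see this, note that $D(\theta)=0$ and $F'(\theta)=\beta$ imply $f_x'(\theta)=\beta(\theta-x)$. By Taylor's theorem, the choice $\tilde f_x=\alpha$ satisfies (21) on a small open interval around $\theta$ with rational end points.

Outside this interval the right side of (21) is bounded away from zero. There the left side can be made uniformly small, by taking $\tilde f_x$ uniformly close to $(1-\xi)f_x+\xi/2$ with $\xi>0$ small. Indeed, $\operatorname{kl}(p,(1-\xi)p+\xi/2)\le-\log(1-\xi)$ for all $p\in[0,1]$.

*Step 3: relative entropy.* The function $\chi$ is $2\zeta$-Lipschitz, and $\chi(s)\le\zeta|s-\theta|$. Split $x_t-\theta=(x_t-s_t)+(s_t-\theta)$, and apply (8) with $\psi=\chi$ and $\Psi(s)=\int_\theta^s\chi$. This gives

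$$\Big|\sum_{t\le T}\chi(s_t)(x_t-\theta)\Big|\le\zeta\{2Q_T+T(s_{T+1}-\theta)^2+H_T\}.$$

By (9) with $s=\theta$, and by (19), for large $T\in\mathcal T$ we have

$$E\sum_{t\le T}\chi(s_t)(x_t-\theta)^2\le\theta(1-\theta)\,E\sum_{t\le T}\chi(s_t)+C\zeta\log T,\tag{22}$$

with $C$ independent of $\zeta$.

Let $\mathrm{KL}_T$ be the relative entropy of the true law $P$ with respect to $P_{\tilde f}$ on the first $T$ trials. The strategy is the same under both laws. The chain rule and (19)–(22) therefore give

$$\mathrm{KL}_T=E\sum_{t\le T}\operatorname{kl}(f_{x_t}(s_t),\tilde f_{x_t}(s_t))\le\Big\{\frac{(1+\eta)^2\varrho_1}2+C\zeta+o(1)\Big\}\log T .$$

Fix $\zeta$, and with it $\tilde f$, so that $\mathrm{KL}_T\le\frac12\varrho_2\log T$ for some $\varrho_2<\varrho$ and all large $T\in\mathcal T$.

*Step 4: change of measure.* For $T\in\mathcal T$ let $k=\lfloor\log_2T\rfloor$ and $A=\{|Y_k-\theta|\le k2^{-k/2}\}$. By convexity,

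$$E(Y_k-\theta)^2\le2^{-k}EQ_T=O(k2^{-k}),$$

so $P(A)\to1$. The data processing inequality gives

$$\mathrm{KL}_T\ge P(A)\log\frac1{P_{\tilde f}(A)}-\log2 .$$

Hence $P_{\tilde f}(A)\ge2^{-k\varrho/2}$ for all large $T\in\mathcal T$. Thus $\theta\in\Theta_k(\tilde f)$ for infinitely many $k$. □

**Proof of Theorem 2:** Define the bounded sequences

$$y_T=\frac1T\,E\sum_{t\le T}\{\Phi(s_t)-g(s_t)\},\qquad \ell_T=E\Phi(s_{T+1})-y_T .$$

Lemma 1 gives $\ell_T=L_T/T+O(\log T/T)$. From the definitions,

$$(T+1)(y_{T+1}-y_T)=\ell_T-Eg(s_{T+1}).\tag{23}$$

Suppose the theorem fails. Then there is $q>\mu/2$ with $\ell_T\le-q/H_{T+1}^2$ for all large $T$.

Put $\delta=1/H_{T+1}$. The function $\delta\Phi-g$ has derivative $-G_\delta$, so it is maximal at $\sigma(\delta)$. By (12), its maximum is $(\mu/2+o(1))\delta^2$. Using (23) and $y_T=E\Phi(s_{T+1})-\ell_T$, we get

$$
\begin{aligned}
H_{T+1}y_{T+1}-H_Ty_T&=\frac{H_{T+1}}{T+1}\Big\{(1-\delta)\ell_T+E\big[\delta\Phi(s_{T+1})-g(s_{T+1})\big]\Big\}\\
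&\le\frac{\mu/2-q+o(1)}{(T+1)H_{T+1}} .
\end{aligned}
$$

The series $\sum1/(TH_T)$ diverges, so $y_T<0$ for all large $T$. By (23), $y_T$ is also eventually decreasing. Therefore

$$E\Phi(s_{T+1})=y_T+\ell_T\le-c$$

for some $c>0$ and all large $T$.

On $[0,1]$, the function $g$ is at least a positive multiple of $(s-s^*)^2$, and hence of $\Phi^2$. Jensen's inequality now gives $Eg(s_{T+1})\ge c'>0$ for all large $T$. Then (23) yields $y_{T+1}-y_T\le-c'/(T+1)$, so $y_T\to-\infty$. This contradicts the boundedness of $y_T$. □

## References

[1] N. Abe and J. Takeuchi, "The 'lob-pass' problem and an on-line learning model of rational choice," *Proc. COLT*, pp. 422–428, 1993.

[2] J. Kilian, K. J. Lang and B. A. Pearlmutter, "Playing the matching-shoulders lob-pass game with logarithmic regret," *Proc. COLT*, 1994.

[3] J. Takeuchi, N. Abe and S. Amari, "The lob-pass problem," *J. Comput. System Sci.*, vol. 61, 2000.

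[4] K. Hiraoka and S. Amari, "Optimal strategy under unknown stochastic environment — nonparametric lob-pass problem," Technical Report METR 95-02, University of Tokyo, 1995.

[5] K. Hiraoka and S. Amari, "Strategy under the unknown stochastic environment: the nonparametric lob-pass problem," *Algorithmica*, vol. 22, 1998.

[6] G. Ashkenazi-Golan, D. Karos and E. Lehrer, "A taste for variety," arXiv:2405.00561, 2024.

[7] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[8] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, pp. 462–466, 1952.

[9] J. H. Venter, "An extension of the Robbins–Monro procedure," *Ann. Math. Statist.*, vol. 38, pp. 181–190, 1967.

[10] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, pp. 1196–1221, 1979.

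[11] Y. Yu, M. Banerjee and Y. Ritov, "The root finding problem revisited: beyond the Robbins–Monro procedure," arXiv:2508.17591, 2025.

[12] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. 30, pp. 629–636, 1984.

[13] A. Barron and N. Hengartner, "Information theory and superefficiency," *Ann. Statist.*, vol. 26, pp. 1800–1825, 1998.
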